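\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,array,hyperref}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Var}{\mathrm{Var}}
\newcolumntype{P}[1]{>{\centering\arraybackslash}p{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Regression from One Equilibrium of a Network Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logistic and probit regression, a response equals one when a linear score exceeds a random shock. Under peer effects the score also contains the responses of neighbors, and the data solve $n$ simultaneous threshold equations. Existing guarantees for estimating this model from one general network need interactions so weak that influence dies out. We remove that requirement for the least equilibrium, which is the final state of an adoption cascade. Given one exogenous covariate, which may be a coin flip, we estimate all $d$ coefficients and the peer effect in polynomial time with error $O(\sqrt d/\norm{A}_F)$. Here $A$ is any nonnegative interaction matrix with bounded row and column sums, directed or not, and the peer effect may be an arbitrarily large constant. The error is $O(\sqrt{d/n})$ on bounded-degree networks, and for fixed $d$ it is optimal on every such $A$ with equal row sums. Given a continuously randomized incentive, we also estimate the peer effect at rate $\sqrt n$, with finite-sample confidence sets, when every node has its own unknown shock distribution. This allows latent homophily and an unknown link function. Both results come from exact independence properties of the nodes that do not adopt.
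\end{abstract}

\section{Introduction}

Binary regression relates responses $y_1,\ldots,y_n\in\{0,1\}$ to covariates $\vec x_1,\ldots,\vec x_n\in\R^d$ through a coefficient vector $\theta$. For a distribution function $F$, such as the logistic or the Gaussian one, the model has two equivalent descriptions:
\begin{itemize}
\item in the \emph{conditional} description, $\Pr[y_i=1\mid \vec y_{-i}]=F(\theta^\top\vec x_i)$;
\item in the \emph{threshold} description, $y_i=\ind{\epsilon_i\le\theta^\top\vec x_i}$ for independent shocks $\epsilon_i\sim F$.
\end{itemize}
Under standard conditions on the covariates, $\theta$ can be estimated efficiently with error $O(\sqrt{d/n})$.

On a social network, the decision to smoke, enroll or buy also depends on the decisions of friends, and usually only one snapshot of one network is available. Once a peer term is added, the two descriptions give different models. Daskalakis, Dikkala and Panageas~\cite{DDP} added it to the conditional description with logistic $F$. The result is an Ising model, and they proved that a single sample suffices for $\sqrt n$-consistent estimation. That model exists only when influence is symmetric, whereas friendship nominations, such as those in the AddHealth study that motivated their work, are directed. Adding the peer term to the threshold description gives the standard model of social influence in Sociology, Computer Science and Economics~\cite{Granovetter,KKT,Krauth,Leung19}. It is the binary counterpart of the simultaneous equations of~\cite{Manski,BDF}, and it is our subject here.

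\subsection{Modeling Simultaneous Dependence}

Let $A\in\R^{n\times n}$ be a known nonnegative matrix with zero diagonal and row sums at most one, and let $m_i(\vec y)=\sum_jA_{ij}y_j$. Given individual scores $a_i$ and a peer effect $\beta\ge0$, an \emph{equilibrium} is a solution of
\begin{equation}\label{eq:game}
y_i=\ind{\epsilon_i\le a_i+\beta m_i(\vec y)},\qquad i=1,\ldots,n.
\end{equation}
We observe the \emph{least} equilibrium, and say that $i$ \emph{adopts} if $y_i=1$.
\begin{itemize}
\item Interpretation: Start with no adopters and let nodes adopt, in any order, as soon as their inequality holds. The process ends at the least equilibrium. We see its final state but not the order of adoptions. The same selection rule is used in~\cite{Krauth,GP}.
\item Why regression fails: The regressor $m_i(\vec y)$ depends on $\epsilon_i$, so regressing $y_i$ on it is inconsistent in general~\cite{Heckman}. The likelihood involves all possible histories of the cascade. So do the conditional probabilities, which rules out a direct use of pseudolikelihood.
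\item Why concentration fails: For large $\beta$, one shock can change a constant fraction of the responses. Even the fraction of adopters need not concentrate.
\end{itemize}

The available large-network theory avoids the last difficulty by restricting the strength of the interactions~\cite{Leung19,Leung20}. Roughly, a node must have on average fewer than one neighbor whose choice can be swayed. With ten neighbors, logistic shocks, $a_i=-1$ and $\beta=1$, that average is already $2.3$. We need no such restriction. Our results cover two settings.
\begin{itemize}
\item In \emph{regression with a known link}, the shocks are i.i.d.\ with law $F$ and $a_i=\theta^\top\vec x_i+\gamma z_i$. The $\vec x_i$ are fixed and may be related to the network in any way. The scalars $z_i$ are i.i.d.\ and may be binary. Theorem~\ref{thm:known} gives a polynomial-time estimator with error $O(\sqrt d/\norm A_F)$ when the column sums of $A$ are bounded. Under the condition $\norm A_F^2\ge cn$ of~\cite{DDP}, this is the rate $O(\sqrt{d/n})$ of independent data.
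\item In \emph{regression with an unknown link and latent homophily}, $a_i=z_i$ is a randomized incentive and all other individual effects are absorbed into $\epsilon_i$. Theorem~\ref{thm:unknown} gives a confidence set for $\beta$ that is valid for every $n$, every network and \emph{every fixed vector of shocks}. If the shocks contain some independent noise and the network has $\Omega(n)$ disjoint links of constant weight, the set has diameter $O(1/\sqrt n)$.
\end{itemize}
Theorem~\ref{thm:lower} gives matching lower bounds. It also shows that consistent estimation is impossible in general if the choice of equilibrium is left unrestricted. Our theorems concern~\eqref{eq:game} and do not contain the Ising theorem of~\cite{DDP}. Unlike that theorem, they use one random covariate. We leave open whether it can be dropped when the link is known.

\paragraph{Proof Overview:} A node that does not adopt has no effect on the cascade. Consequently, given the whole response vector, the $z_i$ of the non-adopters are exactly independent, with explicit laws. For Theorem~\ref{thm:known} we therefore regress $z_i$ on $(\vec x_i,m_i(\vec y))$ among non-adopters. This reverse regression can miss one direction in parameter space, which we recover from an inverse probability identity. Two further ingredients are needed. One is a global inequality showing that these two sources of information determine the parameters. The other is an anti-concentration bound for $A\vec y$ that holds at every interaction strength.

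For Theorem~\ref{thm:unknown} we look at the non-adopters whose total incentive $z_i+\beta m_i(\vec y)$ falls in a fixed window. At the true $\beta$, these events are exactly independent of each other and of the incentives given to a set of peers. At a wrong value they correlate with those incentives. We show that this correlation is visible in the one realized sample, using only the monotonicity of the cascade.

\paragraph{Other Related Work:} For the Ising specification, the rate $O(\sqrt{d\log n}/\norm A_F)$ is due to~\cite{DDDGK}, and sparse and higher-order versions appear in~\cite{MNHBM,MB}. For~\eqref{eq:game}, the closest work is that of Leung~\cite{Leung19}, who proves central limit theorems under weak interactions and surveys the estimators they support. Graham and Pelican~\cite{GP} simulate the likelihood of the least equilibrium. Menzel~\cite{Menzel} treats large games without network structure, Boucher and Bramoull\'e~\cite{BB} treat linear probability models, and~\cite{Tamer,Kline} use many independent small games. Gao and Li~\cite{GL} derive finite-sample confidence sets from inequalities in network formation games, with no selection rule. We know of no earlier $\sqrt n$-consistent estimator for the logistic or probit version of~\eqref{eq:game} on one general network with strong interactions.

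Several of our tools have precedents. The inverse probability identity is a network version of the Wald identity for the final size of an epidemic~\cite{Ball}; see~\cite{Becker} for estimation from such identities. Regressing an exogenous variable on the others within one response class is the case-only design of~\cite{PWT}. Offsetting an endogenous regressor by shifting a continuous exogenous one is an idea from~\cite{Lewbel,VY}. Covariates of peers serve as instruments in~\cite{BDF}, and separating focal nodes from nodes that supply randomness is the basis of the tests in~\cite{AEI}. Without exogenous variation, contagion and latent homophily are generically confounded~\cite{ST}.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_2$ for the spectral norm and $\norm\cdot_F$ for the Frobenius norm. The matrix $X$ has rows $\vec x_i^\top$, with $d\ge1$, and sets used as subscripts select submatrices. Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities in Table~\ref{table} and the theorem statements, never on $n$, $d$, $A$ or the error probability $\delta\in(0,1/2)$.

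\emph{Holding} a node at $0$ or at $1$ means setting its shock to $+\infty$ or $-\infty$. For $U\subseteq[n]$, let $\vec y^U$ be the least equilibrium with the nodes of $U$ held at $0$. It does not depend on $(a_i,\epsilon_i)_{i\in U}$.

\begin{lemma}[Removing Non-Adopters]\label{lem:remove}
The least equilibrium $\vec y$ exists and is nondecreasing in each $a_i-\epsilon_i$. Moreover:
\begin{enumerate}
\item $\vec y_U=\vec 0$ if and only if $\epsilon_i>a_i+\beta m_i(\vec y^U)$ for all $i\in U$, and in that case $\vec y=\vec y^U$;
\item if $y_j=1$, then $\vec y$ is the least equilibrium with $j$ held at $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The right side of~\eqref{eq:game} is a monotone map of $\vec y$. Its iterates from $\vec 0$ increase to a fixed point below every other one, and they are monotone in $a_i-\epsilon_i$. In particular $\vec y^U\le\vec y$. If $\vec y_U=\vec 0$, then $\epsilon_i>a_i+\beta m_i(\vec y)\ge a_i+\beta m_i(\vec y^U)$ for $i\in U$. Conversely, these inequalities make $\vec y^U$ an equilibrium of the original game, so $\vec y\le\vec y^U$. For the second claim, holding $j$ at $1$ can only raise the least equilibrium, and $\vec y$ remains an equilibrium when $y_j=1$.
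\end{proof}

\subsection{Some Standard Lemmas}

\begin{lemma}[Multiplicative Systems~\cite{Azuma}]\label{lem:azuma}
If $|\xi_i|\le h$ and $\E\prod_{i\in U}\xi_i=0$ for all nonempty $U\subseteq[n]$, then $\Pr[|\sum_i\xi_i|>ht\sqrt{2n}]\le2e^{-t^2}$.
\end{lemma}
\begin{proof}
Multiply the inequalities $e^{u\xi_i}\le\cosh(uh)+(\xi_i/h)\sinh(uh)$ and take expectations. This gives $\E e^{u\sum_i\xi_i}\le e^{nu^2h^2/2}$, and Chernoff's bound applies.
\end{proof}

\begin{lemma}[Chaining; \cite{Vershynin}, Theorem 8.1.6 and Corollary 4.2.13]\label{lem:chain}
Let $\xi$ have independent centered coordinates in $[-1,1]$. Let $\mathcal U\ni\vec 0$ be a subset of a $k$-dimensional Euclidean ball of radius $r$, and let $\Phi$ be a $1$-Lipschitz vector-valued map on $\mathcal U$ with $\Phi(\vec 0)=\vec 0$. Then $\sup_{\vec u\in\mathcal U}|\langle\xi,\Phi(\vec u)\rangle|\le Cr(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$.
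\end{lemma}

\begin{lemma}[Matrix Chernoff~\cite{Tropp}]\label{lem:tropp}
Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of spectral norm at most $h$, with $\lambda_{\min}(\E Y)\ge u$. Then $\Pr[\lambda_{\min}(Y)\le u/2]\le de^{-u/(8h)}$.
\end{lemma}

The next lemma is the continuous form of the influence bound for monotone Boolean functions~\cite{ODonnell}.

\begin{lemma}[Total Influence]\label{lem:influence}
Let $g\in[0,1]$ be a nondecreasing function of $k$ independent real variables, and let $g^{(l)}$ be its value after the $l$-th variable is resampled. Then $\sum_l\E|g-g^{(l)}|\le\sqrt k$.
\end{lemma}
\begin{proof}
Using quantile functions, take the variables $U_l$ uniform on $[0,1]$. By monotonicity, $|g-g^{(l)}|=(g-g^{(l)})\,\mathrm{sgn}(U_l-U_l')$, which has expectation $2\E[g(2U_l-1)]$. The sum is therefore $\E[(2g-1)\sum_l(2U_l-1)]\le\sqrt k$.
\end{proof}

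\begin{table}[ht]
\centering
\caption{Standing assumptions for Theorems~\ref{thm:known} and~\ref{thm:unknown}. The constant $B>0$ is arbitrary.}\label{table}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|P{2cm}|P{6.4cm}|P{6.4cm}|}
\hline
&\textbf{Known link}&\textbf{Unknown link}\\\hline
$A$&nonnegative, zero diagonal, row sums $\le1$&the same\\\hline
$\beta$&$[0,B]$&$[0,B]$\\\hline
$\theta,\vec x_i$&$\vec x_i$ fixed, $|\theta^\top\vec x_i|\le M$ for all $i$&absorbed into $\epsilon_i$\\\hline
$z_i$&i.i.d.\ with law $p$ on $[0,1]$, variance $\ge v>0$&i.i.d.\ uniform on $[0,L]$, with $L>B$\\\hline
$\gamma$&$[\gamma_-,\gamma_+]$, with $\gamma_->0$&normalized to $1$\\\hline
$\epsilon_i$&i.i.d., independent of $\vec z$; law $F$ with a positive $C^2$ density $f$ and $(f/(1-F))'>0$&arbitrary, independent of $\vec z$\\\hline
\end{tabular}
\end{table}

\section{Regression with a Known Link}

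\subsection{Our Model}

We observe $A$, $X$, $\vec z$ and the least solution of
\begin{equation}\label{eq:known}
y_i=\ind{\epsilon_i\le\theta_0^\top\vec x_i+\gamma_0z_i+\beta_0m_i(\vec y)}.
\end{equation}
The parameter $\omega_0=(\theta_0,\beta_0,\gamma_0)$ lies in $\mathbb B=\Theta\times[0,B]\times[\gamma_-,\gamma_+]$, where $\Theta=\{\theta:\max_i|\theta^\top\vec x_i|\le M\}$. Both the logistic and the Gaussian law satisfy the condition on $F$. We take $p$ as known, and remove this assumption in Remark~\ref{rem:p}.

\begin{theorem}[Known Link]\label{thm:known}
Under the known-link assumptions of Table~\ref{table}, there is a polynomial-time estimator $\hat\omega=(\hat\theta,\hat\beta,\hat\gamma)$ for which each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For every network,
\[
\sum_{i:\,y_i=0}\left((\hat\theta-\theta_0)^\top\vec x_i+(\hat\beta-\beta_0)m_i(\vec y)\right)^2+n(\hat\gamma-\gamma_0)^2\le C\left(d+\log\tfrac1\delta\right).
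\]
\item[(b)] If the column sums of $A$ are at most one, then
\[
|\hat\beta-\beta_0|\le\frac C\delta\cdot\frac{\sqrt{d+\log(1/\delta)}}{\norm A_F}.
\]
\item[(c)] If in addition $\vec x_i\in[-M,M]^d$, $\lambda_{\min}(X^\top X/n)\ge\kappa>0$ and $n\ge Cd\log(d/\delta)$, then the bound in (b) holds for $\norm{\hat\omega-\omega_0}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) has the form that it would have if $m_i(\vec y)$ were an exogenous regressor. It allows hubs and dense networks. In (b) and (c), any constant bound on the column sums will do, after rescaling $A$ and $B$.
\end{remark}

\noindent\textbf{Examples for Theorem~\ref{thm:known}.}
\begin{itemize}
\item If every node names at least one friend and all in- and out-degrees are bounded, then the normalized adjacency matrix has $\norm A_F^2\ge cn$. The error is $O(\sqrt{d/n})$.
\item On any $k$-regular directed graph with weights $1/k$, the error is $O(\sqrt{dk/n})$. For fixed $d$, the estimator is consistent whenever $k=o(n)$.
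\end{itemize}

\subsection{Technical Overview}

Section~\ref{sec:est} establishes two exact identities and builds the estimator from them. Section~\ref{sec:sep} shows that the criterion we minimize grows quadratically away from $\omega_0$ on all of $\mathbb B$, up to noise. This takes the place of strong convexity. Section~\ref{sec:anti} shows that $A\vec y$ stays at distance $\Omega(\norm A_F)$ from the span of the covariates, which turns (a) into (b). Section~\ref{sec:complete} assembles the proof.

\subsection{The Reverse Regression Estimator}\label{sec:est}

Let $q=1-F$, $\Lambda=-\log q$ and $\lambda=\Lambda'$. All scores lie in $[-M,\bar M]$, where $\bar M=M+B+\gamma_+$. On this interval $q$, $\lambda$ and $\lambda'$ lie between positive constants. For $(\gamma,s)\in\mathcal K=[\gamma_-,\gamma_+]\times[-M,M+B]$, define
\[
Q(\gamma,s)=\int q(\gamma z+s)\,p(dz),\qquad \mu_{\gamma,s}(dz)=\frac{q(\gamma z+s)}{Q(\gamma,s)}\,p(dz),\qquad R(\gamma,s)=\int z\,\mu_{\gamma,s}(dz).
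\]
The functions $1/Q$ and $R$ are $C$-Lipschitz on $\mathcal K$. Since $\mu_{\gamma,s}\ge cp$, its variance is at least $cv$. Hence
\begin{equation}\label{eq:slope}
\partial_sR(\gamma,s)=-\mathrm{Cov}_{\mu_{\gamma,s}}\big(z,\lambda(\gamma z+s)\big)\le-c.
\end{equation}
Let $I=\{i:y_i=0\}$. For $\omega=(\theta,\beta,\gamma)\in\mathbb B$ put
\[
s_i(\omega)=\theta^\top\vec x_i+\beta m_i(\vec y),\qquad R_i(\omega)=R(\gamma,s_i(\omega)),\qquad S(\omega)=\sum_{i\in I}\frac1{Q(\gamma,s_i(\omega))}.
\]

\begin{lemma}[Exact Decoupling]\label{lem:decouple}
\leavevmode
\begin{enumerate}
\item Given $\vec y$, the variables $(z_i)_{i\in I}$ are independent, and $z_i\sim\mu_{\gamma_0,s_i(\omega_0)}$.
\item For every $t>0$, $\Pr[|S(\omega_0)-n|>Ct\sqrt n]\le2e^{-t^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $s_i^0(\vec w)=\theta_0^\top\vec x_i+\beta_0m_i(\vec w)$. Fix $U\subseteq[n]$ and bounded functions $H,h_i$. Apply Lemma~\ref{lem:remove} and integrate out $(z_i,\epsilon_i)_{i\in U}$, on which $\vec y^U$ does not depend:
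\begin{equation}\label{eq:master}
\E\Big[\ind{\vec y_U=\vec 0}H(\vec y)\prod_{i\in U}h_i(z_i)\Big]=\E\Big[H(\vec y^U)\prod_{i\in U}\int h_i(z)\,q\big(\gamma_0z+s_i^0(\vec y^U)\big)\,p(dz)\Big].
\end{equation}
For the first claim, fix $\vec w\in\{0,1\}^n$, let $U$ be its set of zeros and let $H$ be the indicator of $\vec w$.

For the second, let $W_i=(1-y_i)/Q(\gamma_0,s_i^0(\vec y))$, so that $S(\omega_0)=\sum_iW_i$. Taking $h_i=1$ and $H=\prod_{i\in U}1/Q(\gamma_0,s_i^0)$ in~\eqref{eq:master} gives $\E\prod_{i\in U}W_i=1$ for every $U$. Expanding the product, $\E\prod_{i\in U}(W_i-1)=0$ for every nonempty $U$. Lemma~\ref{lem:azuma} now applies.
\end{proof}

The estimator has two steps.
\begin{enumerate}
\item For each $\gamma$ in a grid of $[\gamma_-,\gamma_+]$ with spacing $n^{-1/2}$, minimize
\[
\ell_\gamma(\theta,\beta)=\sum_{i\in I}\Big(z_is_i(\omega)-\int_0^{s_i(\omega)}R(\gamma,u)\,du\Big)
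\]
over $\Theta\times[0,B]$, to within additive error $1$. By~\eqref{eq:slope}, $\ell_\gamma$ is $c$-strongly convex as a function of $\vec s(\omega)=(s_i(\omega))_{i\in I}$.
\item Among the resulting candidates $(\theta,\beta,\gamma)$, return the one that minimizes
\[
\Gamma(\omega)=\sum_{i\in I}\big(z_i-R_i(\omega)\big)^2+\frac1n\big(S(\omega)-n\big)^2.
\]
\end{enumerate}

\subsection{Global Separation of the Parameters}\label{sec:sep}

A change in $\gamma$ can be offset by changes in the $s_i$ that leave every $R_i$ fixed. The next lemma shows that all terms of $S$ then move in the same direction.

\begin{lemma}\label{lem:point}
Let $(\gamma,s),(\gamma',s')\in\mathcal K$ with $\gamma'\ge\gamma$, and let $\Delta=R(\gamma',s')-R(\gamma,s)$. Then
\[
|s'-s|\le C(|\Delta|+\gamma'-\gamma),\qquad \frac1{Q(\gamma,s)}-\frac1{Q(\gamma',s')}\ge c(\gamma'-\gamma)-C|\Delta|.
\]
\end{lemma}
\begin{proof}
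The first inequality follows from~\eqref{eq:slope} and the Lipschitz property of $R$. It implies the second when $\gamma'=\gamma$, so assume $h=\gamma'-\gamma>0$. For $z\in[0,1]$ let
\[
D(z)=\Lambda(\gamma'z+s')-\Lambda(\gamma z+s).
\]
The two arguments differ by $h(z-z_0)$, where $z_0=(s-s')/h$. Let $\lambda_0=\lambda(-M)>0$. For $z\le z_0$ we have $D(z)\le-\lambda_0h(z_0-z)$. For $z\ge z_0$, since $\lambda$ is increasing, $D'(z)=\gamma'\lambda(\gamma'z+s')-\gamma\lambda(\gamma z+s)\ge\lambda_0h$. Considering the three possible positions of $z_0$, we obtain
\begin{equation}\label{eq:cross}
D(u)\le\max\{D(u'),0\}-\lambda_0h(u'-u)\qquad\text{for }0\le u<u'\le1.
\end{equation}

Let $\mu=\mu_{\gamma,s}$ and $\nu=Q(\gamma',s')/Q(\gamma,s)$. Then $\E_\mu e^{-D}=\nu$ and $\E_\mu[ze^{-D}]=\nu R(\gamma',s')$. Put $\tau=\max\{0,-\log\nu\}$. Let $z_*$ be the smallest $z\in[0,1]$ with $D(z)\ge\tau$, or $1$ if there is none. By continuity, $D(z_*)\le\tau$ if $z_*>0$, and $D(z_*)\ge\tau$ if $z_*<1$. Applying~\eqref{eq:cross} on each side of $z_*$ gives $(D(z)-\tau)(z-z_*)\ge\lambda_0h(z-z_*)^2$. As $D$ and $\tau$ are bounded,
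\[
\big(e^{-D(z)}-e^{-\tau}\big)(z_*-z)\ge ch(z-z_*)^2.
\]
Integrate against $\mu$, using $e^{-\tau}=\min\{\nu,1\}$ and $\Var_\mu(z)\ge c$:
\[
ch\le(\nu-1)_+\big(z_*-R(\gamma,s)\big)-\nu\Delta\le(\nu-1)_++C|\Delta|.
\]
The difference to be bounded equals $(\nu-1)/Q(\gamma',s')$. If $\nu\ge1$, it is at least $\nu-1\ge ch-C|\Delta|$. If $\nu<1$, then $h\le C|\Delta|$, and hence $|s'-s|\le C|\Delta|$. The difference is then at most $C|\Delta|$ in absolute value, and the claim holds with a larger $C$.
\end{proof}

Define $\Delta(\omega)=(R_i(\omega)-R_i(\omega_0))_{i\in I}$ and
\[
\rho(\omega)^2=\norm{\vec s(\omega)-\vec s(\omega_0)}^2+n(\gamma-\gamma_0)^2.
\]
Thus $\rho(\hat\omega)^2$ is the left side of Theorem~\ref{thm:known}(a).

\begin{lemma}[Separation]\label{lem:sep}
If $|I|\ge q(\bar M)n/2$, then for all $\omega\in\mathbb B$,
\[
c\rho(\omega)^2\le\norm{\Delta(\omega)}^2+\frac1n\big(S(\omega)-S(\omega_0)\big)^2\le C\rho(\omega)^2.
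\]
\end{lemma}
\begin{proof}
The upper bound follows from the Lipschitz properties and Cauchy--Schwarz. For the lower bound, sum the second inequality of Lemma~\ref{lem:point} over $i\in I$. The order of $\gamma$ and $\gamma_0$ is the same in every term, so
\[
cn|\gamma-\gamma_0|\le|S(\omega)-S(\omega_0)|+C\sqrt n\norm{\Delta(\omega)}.
\]
The first inequality of Lemma~\ref{lem:point} gives $\norm{\vec s(\omega)-\vec s(\omega_0)}\le C\norm{\Delta(\omega)}+C\sqrt n|\gamma-\gamma_0|$.
\end{proof}

\subsection{Anti-Concentration of the Peer Term}\label{sec:anti}

Let
\[
\varrho^2=\min_{\theta\in\R^d}\sum_{i\in I}\big(m_i(\vec y)-\theta^\top\vec x_i\big)^2.
\]
To bound $\varrho$ from below, we single out nodes whose shocks are so extreme that they ignore their peers. Their influence can be absorbed into the shocks of the other nodes. Conditioning on the modified shocks freezes the cascade, however unstable it is, while the extreme nodes remain random.

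\begin{lemma}\label{lem:anti}
Suppose that the column sums of $A$ are at most one and $\norm A_F^2\ge Cd$. Then $\Pr[\varrho\le u]\le Cu/\norm A_F$ for every $u\ge1$.
\end{lemma}
\begin{proof}
\emph{Step 1: freezing the cascade.} The law of $(\vec z,\vec y)$ depends on $F$ only through its restriction to $[-M,\bar M]$. We may thus alter $f$ outside this interval, keeping both tail masses, so that $\log f$ has bounded first and second derivatives on $\R$.

Fix a smooth, compactly supported $\chi:\R\to[0,1/2]$ that vanishes on $[-M,\bar M]$ and is positive somewhere on each side of it. Put each node $j$ into a set $K$ independently with probability $\chi(\epsilon_j)$. For $j\in K$ we have $y_j=\sigma_j:=\ind{\epsilon_j<-M}$. Given $K$, the $\sigma_j$ are Bernoulli with a constant parameter $\pi\in(0,1)$, the shocks outside $K$ have density $f_1\propto f(1-\chi)$, and all these variables are independent. The first two derivatives of $\log f_1$ are bounded. Define
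\[
\tilde\epsilon_i=\epsilon_i-\beta_0\sum_{j\in K}A_{ij}\sigma_j\quad(i\notin K),\qquad \mathcal G=(\vec z,K,\tilde\epsilon).
\]
The vector $\vec y_{K^c}$ is the least equilibrium of the game on $K^c$ with shocks $\tilde\epsilon$. It is therefore determined by $\mathcal G$. So is the set $J=\{i\notin K:\tilde\epsilon_i>\bar M\}$, which is contained in $I$.

Let $\Pi$ be the projection of $\R^J$ onto the orthogonal complement of the columns of $X_J$. Put $G=\Pi A_{JK}$ and $\vec w=\Pi(A\vec y)_J$. Then $\norm{\vec w}\le\varrho$, and $\vec w-G\sigma$ is determined by $\mathcal G$.

\emph{Step 2: the size of $G$.} The set $J$ contains $J_0=\{i\notin K:\epsilon_i>\bar M+B\}$. Since $A$ has zero diagonal and distinct nodes are independent, $\E\norm{A_{J_0K}}_F^2\ge c\norm A_F^2$. Resampling node $k$ changes $\norm{A_{J_0K}}_F^2$ by at most $\sum_j(A_{kj}^2+A_{jk}^2)\le2$. By the Efron--Stein inequality, its variance is at most $2\norm A_F^2$. Also $\norm A_2\le1$, so $\norm G_F^2\ge\norm{A_{JK}}_F^2-d$. Chebyshev's inequality gives
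\begin{equation}\label{eq:Gbig}
\Pr\big[\norm G_F<c\norm A_F\big]\le C/\norm A_F^2.
\end{equation}

\emph{Step 3: the law of $\sigma$.} From now on we condition on $\mathcal G$. The probability of $\sigma\in\{0,1\}^K$ is proportional to
\[
\prod_{j\in K}\pi^{\sigma_j}(1-\pi)^{1-\sigma_j}\prod_{i\notin K}f_1\Big(\tilde\epsilon_i+\beta_0\sum_{j\in K}A_{ij}\sigma_j\Big).
\]
Let $p_j=\Pr[\sigma_j=1\mid\sigma_{-j}]$. Its log-odds are at most $C+C\sum_iA_{ij}\le C$ in absolute value, so $p_j(1-p_j)\ge c$. Flipping $\sigma_l$ changes $p_j$ by at most $C\sum_iA_{ij}A_{il}=C(A^\top A)_{jl}$.

Let $r_j=\sigma_j-p_j$, and let $\partial_jh$ be the value of $h$ at $\sigma_j=1$ minus its value at $\sigma_j=0$. Conditioning on $\sigma_{-j}$ gives the identity that underlies the exchangeable pairs bounds of~\cite{Chatterjee,DDP}:
\begin{equation}\label{eq:stein}
\E[r_jh]=\E[p_j(1-p_j)\,\partial_jh].
\end{equation}
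In particular $|\E r_jr_l|\le C(A^\top A)_{jl}$ for $j\ne l$. The rows of $A^\top A$ sum to at most one, so $\norm{\E\vec r\vec r^\top}_2\le C$. Hence $\E\norm{G\vec r}\le C\norm G_F$.

\emph{Step 4: a convex test function.} Let $\psi(\vec w)=(\norm{\vec w}^2+u^2)^{1/2}$. This function is convex, $\norm{\nabla\psi}\le1$, and the eigenvalues of its Hessian are at least $u^2/\psi^3$. On the ball of radius $2u$ they are thus at least $1/(12u)$. Let $G_j$ be the $j$-th column of $G$. By~\eqref{eq:stein},
\[
C\norm G_F\ge\E\langle G\vec r,\nabla\psi(\vec w)\rangle=\sum_{j\in K}\E\big[p_j(1-p_j)\,\partial_j\langle G_j,\nabla\psi(\vec w)\rangle\big].
\]
Raising $\sigma_j$ adds $G_j$ to $\vec w$, so each difference on the right is nonnegative by convexity. If $\norm{\vec w}\le u$, the segment between the two values of $\vec w$ lies in the ball of radius $2u$, because $\norm{G_j}\le1\le u$. The difference is then at least $\norm{G_j}^2/(12u)$. Therefore
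\[
C\norm G_F\ge\frac cu\norm G_F^2\,\Pr[\norm{\vec w}\le u\mid\mathcal G].
\]
Combining this with~\eqref{eq:Gbig} proves the lemma.
\end{proof}

\subsection{Completing the Proof}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
(a) Let $t^2=\log(11/\delta)$ and $r=\sqrt d+t$. The set $I$ contains $I_0=\{i:\epsilon_i>\bar M\}$, so Lemma~\ref{lem:sep} applies with probability at least $1-e^{-cn}$. Since always $\rho^2\le Cn$, we may assume $t^2\le cn$, and this probability is then at least $1-e^{-t^2}$.

Let $\xi=(z_i-R_i(\omega_0))_{i\in I}$. Given $\vec y$, its coordinates are independent, centered and bounded by one, by Lemma~\ref{lem:decouple}. The vector $(\vec s(\omega)-\vec s(\omega_0),\sqrt n(\gamma-\gamma_0))$ has norm $\rho(\omega)$ and lies in a subspace of dimension at most $d+2$ determined by $\vec y$. Both $\Delta(\omega)$ and $\vec s(\omega)-\vec s(\omega_0)$ are $C$-Lipschitz functions of it. Apply Lemma~\ref{lem:chain} to each of them on the sets $\{\rho\le2^kr\}$, $k\ge0$, with deviation parameter $2^{k/2}t$. With probability at least $1-8e^{-t^2}$, all $\omega\in\mathbb B$ satisfy
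\begin{equation}\label{eq:noise}
|\langle\xi,\Delta(\omega)\rangle|+|\langle\xi,\vec s(\omega)-\vec s(\omega_0)\rangle|\le Cr^{1/2}(\rho(\omega)+r)^{3/2}.
\end{equation}
With probability at least $1-\delta$, then, \eqref{eq:noise}, the conclusion of Lemma~\ref{lem:sep} and the bound $|S(\omega_0)-n|\le Ct\sqrt n$ hold together. We work on this event.

Let $\omega_1$ be the candidate at a grid point $\gamma_1$ with $|\gamma_1-\gamma_0|\le n^{-1/2}$, and let $h=\norm{\vec s(\omega_1)-\vec s(\omega_0)}$. Then $\rho(\omega_1)\le h+1$. The gradient of $\ell_{\gamma_1}$ with respect to $\vec s$, at $\vec s(\omega_0)$, is within distance $C$ of $\xi$. Strong convexity and~\eqref{eq:noise} give
\[
1\ge\ell_{\gamma_1}(\theta_1,\beta_1)-\ell_{\gamma_1}(\theta_0,\beta_0)\ge ch^2-Ch-Cr^{1/2}(h+r)^{3/2}.
\]
Hence $\rho(\omega_1)\le Cr$. Next,
\[
\Gamma(\omega)-\norm\xi^2=\norm{\Delta(\omega)}^2-2\langle\xi,\Delta(\omega)\rangle+\frac1n(S(\omega)-n)^2.
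\]
By Lemma~\ref{lem:sep}, \eqref{eq:noise} and the bound on $S(\omega_0)-n$,
\[
c\rho(\omega)^2-Cr^{1/2}(\rho(\omega)+r)^{3/2}\le\Gamma(\omega)-\norm\xi^2\le C(\rho(\omega)+r)^2.
\]
Since $\Gamma(\hat\omega)\le\Gamma(\omega_1)$, it follows that $\rho(\hat\omega)\le Cr$.

(b) If $\norm A_F^2<Cd$ or $\norm A_F<C/\delta$, the claim follows from $|\hat\beta-\beta_0|\le B$. Otherwise Lemma~\ref{lem:anti} gives $\varrho\ge c\delta\norm A_F$ with probability at least $1-\delta/2$. Combine this with $|\hat\beta-\beta_0|\varrho\le\rho(\hat\omega)$ and with part (a) at level $\delta/2$.

(c) Apply Lemma~\ref{lem:tropp} to $\sum_{i\in I_0}\vec x_i\vec x_i^\top$. It gives $\lambda_{\min}(X_I^\top X_I)\ge cn$ with probability at least $1-\delta/3$. Then
\[
c\sqrt n\,\|\hat\theta-\theta_0\|\le\|X_I(\hat\theta-\theta_0)\|\le\rho(\hat\omega)+\sqrt n\,|\hat\beta-\beta_0|.
\]
The claim follows from (a) and (b) at level $\delta/3$, since $\norm A_F\le\sqrt n$. The running time is treated in Section~\ref{sec:alg}.
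\end{proof}

\begin{remark}[Unknown Covariate Law]\label{rem:p}
The theorem still holds if $p$ is replaced by the empirical law of $z_1,\ldots,z_n$. By the Dvoretzky--Kiefer--Wolfowitz inequality and integration by parts, with probability at least $1-2e^{-2t^2}$ this changes $1/Q$, $R$ and their first derivatives by at most $Ct/\sqrt n$ on $\mathcal K$. The differences $\ell_\gamma(\theta,\beta)-\ell_\gamma(\theta_0,\beta_0)$ and $\Gamma(\omega)-\Gamma(\omega_0)$ then change by at most $Ct\rho(\omega)$, which the right side of~\eqref{eq:noise} absorbs. The function $R$ remains nonincreasing in $s$, so the first step remains convex.
\end{remark}

\section{Regression with an Unknown Link and Latent Homophily}

\subsection{Our Model}

We now observe $A$, $\vec z$ and the least solution of
\[
y_i=\ind{\epsilon_i\le z_i+\beta_0m_i(\vec y)}.
\]
One may think of $z_i$ as a randomized discount. Then $\beta_0$ is the discount that has the same effect as one unit of peer adoption. The shock $\epsilon_i$ contains everything else about node $i$, including unobserved traits that shaped the network.

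Using only $A$, choose pairs $(i_1,j_1),\ldots,(i_N,j_N)$ made of $2N$ distinct nodes, and let $\alpha=\frac1N\sum_kA_{i_kj_k}$. Fix a nonzero smooth function $\phi:\R\to[0,1]$ supported in $[B,L]$. Constants in this section may depend on $\phi$. For $b\in[0,B]$ define
\[
V_k(b)=(1-y_{i_k})\,\phi\big(z_{i_k}+b\,m_{i_k}(\vec y)\big),\qquad e_k=\mathrm{sgn}(z_{j_k}-L/2),\qquad T(b)=\sum_{k=1}^Ne_kV_k(b).
\]
Let $\hat\beta$ minimize $|T|$ over a grid of $[0,B]$ with spacing $1/N$, and let
\[
\mathcal C=\Big\{b\in[0,B]:\ |T(b)|\le\sqrt{2\log(2/\delta)}\,\norm{\vec V(b)}\Big\}.
\]

\begin{theorem}[Unknown Link]\label{thm:unknown}
Make the unknown-link assumptions of Table~\ref{table}.
\begin{enumerate}
\item[(a)] For every fixed $\epsilon\in\R^n$, $\Pr[\beta_0\in\mathcal C]\ge1-\delta$.
\item[(b)] Suppose that the $\epsilon_i$ are independent, and that the law of each is at least $f_0>0$ times Lebesgue measure on $[0,L+B]$. With probability at least $1-\delta-C/(\alpha^2\sqrt N)$,
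\[
\sup_{b\in\mathcal C\cup\{\hat\beta\}}|b-\beta_0|\le\frac{C\sqrt{\log(2/\delta)}}{\alpha\sqrt N}.
\]
\item[(c)] In the setting of (b), if $\beta_0\in(0,B)$ is fixed and $\alpha^2\sqrt N\to\infty$, then $T'(\hat\beta)(\hat\beta-\beta_0)/\|\vec V(\hat\beta)\|$ converges in distribution to $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Latent Homophily]\label{rem:latent}
The $n$ laws in (b) are unknown and unrelated, and the hypotheses need only hold conditionally on latent variables independent of $\vec z$. For example, let $\epsilon_i=u_i+\eta_i$, with i.i.d.\ logistic or Gaussian $\eta_i$ independent of $(\vec u,A)$. The $u_i$ may be any uniformly bounded variables, depending on each other and on the network in any way.
\end{remark}

\begin{remark}[The $\sqrt n$ Rate]
Suppose the row and column sums are at most one and $\norm A_F^2\ge c_0n$. Entries below $c_0/2$ contribute at most $c_0n/2$ to $\norm A_F^2$, so at least $c_0n/2$ entries are at least $c_0/2$. Each node meets at most $4/c_0$ of them. A greedy choice gives $N\ge c_0^2n/16$ and $\alpha\ge c_0/2$, so the error is $O(1/\sqrt n)$.
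\end{remark}

\subsection{Exact Independence at the True Parameter}

\begin{lemma}\label{lem:indep}
For fixed $\epsilon$, the variables $V_1(\beta_0),\ldots,V_N(\beta_0),e_1,\ldots,e_N$ are independent. Moreover $V_k(\beta_0)$ has the law of $\ind{z<\epsilon_{i_k}}\phi(z)$, with $z$ uniform on $[0,L]$.
\end{lemma}
\begin{proof}
Fix $P\subseteq[N]$ and bounded functions $h_k$ with $h_k(0)=0$. Let $U=\{i_k:k\in P\}$ and $t_k=\beta_0m_{i_k}(\vec y^U)\in[0,B]$. The product $\prod_{k\in P}h_k(V_k(\beta_0))$ vanishes unless $\vec y_U=\vec 0$. By Lemma~\ref{lem:remove}, its expectation given $\vec z_{U^c}$ is
\[
\prod_{k\in P}\frac1L\int_0^L\ind{z+t_k<\epsilon_{i_k}}\,h_k(\phi(z+t_k))\,dz=\prod_{k\in P}\frac1L\int_B^L\ind{u<\epsilon_{i_k}}\,h_k(\phi(u))\,du,
\]
because $[t_k,L+t_k]\supseteq[B,L]$. The right side is a product of constants. It is therefore also the expectation given $(z_{j_k})_{k\le N}$. A general bounded function is a constant plus one that vanishes at $0$, so the factorization extends to all bounded $h_k$.
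\end{proof}

\subsection{A Lower Bound on the Slope}

Assume from now on the hypotheses of Theorem~\ref{thm:unknown}(b). We can write $T(b)-T(\beta_0)=(b-\beta_0)\sum_kZ_k(b)$, where
\[
Z_k(b)=e_k(1-y_{i_k})\,\psi_b\big(z_{i_k},m_{i_k}(\vec y)\big),\qquad \psi_b(z,m)=\int_0^m\phi'\big(z+\beta_0m+(b-\beta_0)t\big)\,dt.
\]
The sum $\sum_kZ_k(b)$ need not concentrate around its mean, so we compare it with a random centering. Call $(z_{i_k},\epsilon_{i_k},z_{j_k},\epsilon_{j_k})$ the $k$-th \emph{block}. Let $\E_k$ integrate out this block with all other variables fixed.

\begin{lemma}[Positive Conditional Mean]\label{lem:mean}
For all $b\in[0,B]$ and all values of the other variables, $\E_kZ_k(b)\ge cA_{i_kj_k}$.
\end{lemma}
\begin{proof}
Write $i=i_k$, $j=j_k$ and $m=m_i(\vec y^{\{i\}})$. The last quantity does not depend on $(z_i,\epsilon_i)$, and by Lemma~\ref{lem:remove},
\[
Z_k(b)=e_k\ind{z_i+\beta_0m<\epsilon_i}\,\psi_b(z_i,m).
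\]
For $t\in[0,m]$ the shift $\beta_0m+(b-\beta_0)t$ lies in $[0,B]$. Changing variables as in Lemma~\ref{lem:indep},
\[
\int_0^L\ind{z+\beta_0m<\epsilon_i}\,\phi'\big(z+\beta_0m+(b-\beta_0)t\big)\,dz=\phi\big(\epsilon_i+(b-\beta_0)t\big).
\]
Integrating out $(z_i,\epsilon_i)$ therefore leaves $e_kH(m)$, where
\[
H(m)=\frac1L\int_0^m\E\,\phi\big(\epsilon_i+(b-\beta_0)t\big)\,dt.
\]
The interval $[B,L]-(b-\beta_0)t$ lies in $[0,L+B]$, so $H'\ge(f_0/L)\int\phi$ on $[0,1]$.

Now apply Lemma~\ref{lem:remove} to node $j$ in the game where $i$ is held at $0$. There $j$ adopts exactly when $\epsilon_j\le z_j+t_0$, with $t_0=\beta_0m_j(\vec y^{\{i,j\}})\in[0,B]$. The value of $m$ is $m^+$ if $j$ adopts and $m^-$ otherwise, where $m^+$ and $m^-$ are computed with $j$ held at $1$ and at $0$. None of $t_0,m^+,m^-$ depends on block $k$, and $m^+\ge m^-+A_{ij}$ by monotonicity. Since $e_k$ is centered,
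\begin{align*}
\E_kZ_k(b)&=\big(H(m^+)-H(m^-)\big)\cdot\frac1L\int_0^{L/2}\Pr\big[z+t_0<\epsilon_j\le z+t_0+L/2\big]\,dz\\
&\ge A_{ij}\Big(\frac{f_0}L\int\phi\Big)\frac{f_0L}4.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Variance Bound from Monotonicity]\label{lem:var}
Let $Y(b)=\sum_k\big(Z_k(b)-\E_kZ_k(b)\big)$. Then $\E\sup_{b\in[0,B]}Y(b)^2\le CN^{3/2}$.
\end{lemma}
\begin{proof}
Fix $b$. The operators $D_k=\mathrm{Id}-\E_k$ are commuting orthogonal projections in $L^2$. As in the isometry for Skorokhod integrals,
\[
\E Y(b)^2=\sum_{k,l}\E[D_kZ_k\cdot D_lZ_l]=\sum_{k,l}\E[D_lZ_k\cdot D_kZ_l]\le\sum_{k,l}\E(D_lZ_k)^2=\frac12\sum_{k,l}\E\big(Z_k-Z_k^{(l)}\big)^2,
\]
where the superscript $(l)$ means that block $l$ is resampled. The terms with $k=l$ contribute at most $CN$. The function $\psi_b$ is bounded and Lipschitz in $m$, so for $k\ne l$,
\[
\big(Z_k-Z_k^{(l)}\big)^2\le C\big|y_{i_k}-y_{i_k}^{(l)}\big|+C\big|m_{i_k}(\vec y)-m_{i_k}(\vec y^{(l)})\big|.
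\]
Given the variables outside the blocks, $y_{i_k}$ and $m_{i_k}(\vec y)$ are nondecreasing $[0,1]$-valued functions of the $4N$ variables $z_i,-\epsilon_i$ in the blocks. Resample each block one coordinate at a time and use the triangle inequality. Lemma~\ref{lem:influence} then bounds the expected sum over $l$ by $C\sqrt N$. Hence $\E Y(b)^2\le CN^{3/2}$.

The same argument applies to $Y'(b)$, because $\partial_b\psi_b$ is also bounded and Lipschitz in $m$. Finally, $\sup_bY(b)^2\le\int_0^B(Y^2/B+Y^2+Y'^2)\,db$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
(a) By Lemma~\ref{lem:indep}, the $e_k$ are independent uniform signs given $\vec V(\beta_0)$. Apply Hoeffding's inequality.

(b) By Lemmas~\ref{lem:mean} and~\ref{lem:var} and Markov's inequality, with probability at least $1-C/(\alpha^2\sqrt N)$,
\begin{equation}\label{eq:slope2}
\sum_kZ_k(b)\ge c\alpha N\qquad\text{for all }b\in[0,B].
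\end{equation}
Then $c\alpha N|b-\beta_0|\le|T(b)|+|T(\beta_0)|$. On $\mathcal C$ we have $|T|\le\sqrt{2N\log(2/\delta)}$. Since $|T'|\le CN$, we also have $|T(\hat\beta)|\le|T(\beta_0)|+C$. The claim follows on the event $\beta_0\in\mathcal C$.

(c) By Lemma~\ref{lem:indep}, the $V_k(\beta_0)$ remain independent after averaging over $\epsilon$. Also $\E V_k(\beta_0)^2\ge c$, because $\Pr[\epsilon_{i_k}>L]\ge f_0B$. So $\norm{\vec V(\beta_0)}^2\ge cN$ with probability tending to one. The Berry--Esseen theorem, applied given $\vec V(\beta_0)$, shows that $T(\beta_0)/\norm{\vec V(\beta_0)}$ converges to $\mathcal N(0,1)$.

By~\eqref{eq:slope2}, with probability tending to one $T(0)<0<T(B)$, and hence $|T(\hat\beta)|\le C$. On this event $(\hat\beta-\beta_0)\sum_kZ_k(\hat\beta)=-T(\beta_0)+O(1)$. Both $|T'(\hat\beta)-\sum_kZ_k(\hat\beta)|$ and $|\|\vec V(\hat\beta)\|^2-\|\vec V(\beta_0)\|^2|$ are at most
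\[
CN|\hat\beta-\beta_0|=O_P(\sqrt N/\alpha)=o_P(\alpha N).
\]
Slutsky's theorem completes the proof.
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
In (b) and (c), let $f_0$ be sufficiently small in terms of $B$ and $L$.
\begin{enumerate}
\item[(a)] In the known-link model, fix any $A$ with equal row sums and any $X$ with an intercept column. Every estimator of $\beta_0$ has error at least $c/\max\{1,\norm A_F\}$, with probability at least $1/4$, at some $\omega_0\in\mathbb B$.
\item[(b)] In the unknown-link model with latent variables as in Remark~\ref{rem:latent}, let $k$ divide $N$. There is a network on $2N$ nodes with $\alpha=1/k$ on which every estimator has error at least $c\min\{1,k/\sqrt N\}$, with probability at least $1/4$, in some instance.
\item[(c)] If $L<B$, then $\beta_0$ is not identified in general in the unknown-link model.
\item[(d)] If an arbitrary randomized rule selects the equilibrium, then $\beta_0$ is not identified in general in either model, even when the shocks are known to be logistic.
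\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $\gamma$ and let $\bar p=\E F(\gamma z_i)$. Let $P_0$ be the law of $(\vec z,\vec y)$ at $\theta=0$, $\beta=0$. Let $P_1$ be the law at $\beta=\beta_1=c_1/\max\{1,\norm A_F\}$ and $\theta^\top\vec x_i=-\beta_1\bar p\sum_jA_{ij}$. This choice is feasible for small $c_1$. Under $P_1$ the score of node $i$ is $\gamma z_i+\beta_1(A\tilde{\vec y})_i$, where $\tilde y_i=y_i-\bar p$.

Write $F_1=F$ and $F_0=q$. A vector can be the least equilibrium only if it is an equilibrium. By this fact and Taylor's theorem,
\[
\frac{P_1(\vec y\mid\vec z)}{P_0(\vec y\mid\vec z)}\le\prod_i\frac{F_{y_i}(\gamma z_i+\beta_1(A\tilde{\vec y})_i)}{F_{y_i}(\gamma z_i)}\le\exp\big(\beta_1\zeta^\top A\tilde{\vec y}+C\beta_1^2\norm{A\tilde{\vec y}}^2\big),
\]
where $\zeta_i=(\log F_{y_i})'(\gamma z_i)$. Under $P_0$ the pairs $(\zeta_i,\tilde y_i)$ are independent, centered and bounded.

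We bound the exponential moments by the usual Hanson--Wright argument~\cite{Vershynin}. Let $W$ have small Frobenius norm and let $\vec g$ be a standard Gaussian vector. Hoeffding's lemma gives
\[
\E_0e^{\norm{W\tilde{\vec y}}^2}=\E e^{\sqrt2\,\vec g^\top W\tilde{\vec y}}\le\E e^{\norm{W^\top\vec g}^2}\le e^{2\norm W_F^2}.
\]
If $W$ has zero diagonal and $U$ is a uniformly random subset of $[n]$, then by Jensen's inequality and Hoeffding's lemma,
\[
\E_0e^{\zeta^\top W\tilde{\vec y}}\le\E e^{4\zeta_U^\top W_{UU^c}\tilde{\vec y}_{U^c}}\le\E e^{C\norm{W_{UU^c}\tilde{\vec y}_{U^c}}^2}\le e^{C\norm W_F^2}.
\]
Cauchy--Schwarz now gives $1+\chi^2(P_1\|P_0)\le e^{C\beta_1^2\norm A_F^2}\le2$ for small $c_1$. The total variation distance is then at most $1/2$, and the two-point argument applies.

(b) Take $N/k$ groups, each with $k$ leaders and $k$ followers. Leaders have zero rows in $A$ and shocks uniform on $[0,L+B]$. Let $\bar p$ be their adoption probability. Each follower puts weight $1/k$ on each leader of its group.

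Under parameter $\beta$, give follower $i$ of group $g$ the shock $\eta_i+u_g+\beta\bar p$. Here $\eta_i$ is uniform on $[-B-1,L+B+1]$, $u_g$ has density $\cos^2(\pi u/2)$ on $[-1,1]$, and all are independent. The hypotheses of Theorem~\ref{thm:unknown}(b) hold given $(u_g)$.

Let $m_g$ be the fraction of leaders in group $g$ who adopt. The leaders' data do not depend on $\beta$. Given those data, the followers' data depend on $\beta$ only through $u_g-\beta(m_g-\bar p)$. The square root of the density of $u_g$ has a square-integrable derivative. So the squared Hellinger distance between parameters $\beta$ and $\beta'$ is at most $C(\beta-\beta')^2\Var(m_g)\le C(\beta-\beta')^2/k$ per group, and at most $C(\beta-\beta')^2N/k^2$ in total. Apply the two-point argument.

(c) Use the same network with $k=1$. Let $\beta=(L+B)/2$ and $\beta'=B$. Let $h$ be the continuous function with $h(u)=u$ for $u\le L$, $h(u)=u-\beta'+\beta$ for $u\ge\beta'$, and slope $1/2$ in between. Let $F$ be the uniform distribution function on $[0,2(L+B)]$. Followers with peer effect $\beta$ and shock law $F$ have the same adoption probabilities as followers with peer effect $\beta'$ and shock law $F\circ h$. This holds for every $z_i\in[0,L]$ and either response of the leader. Both laws have density at least $1/(4(L+B))$ on $[0,L+B]$.

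(d) Take disjoint triangles with weights $1/2$, and let $\beta\in[B/2,B]$. For one triangle with scores $\vec a$ in a bounded set, let $P_{\vec a,\beta}$ be the law of a uniformly chosen equilibrium. It is Lipschitz in $\beta$, uniformly in $\vec a$, because the set of equilibria changes only when a threshold crosses a shock.

Let $\vec w\le\vec w'$ in $\{0,1\}^3$ differ in at least two coordinates. Both are equilibria on the event that
\begin{itemize}
\item $\epsilon_i\le a_i$ where $w_i=1$;
\item $\epsilon_i>a_i+\beta$ where $w_i'=0$;
\item $a_i+\beta m_i(\vec w)<\epsilon_i\le a_i+\beta m_i(\vec w')$ elsewhere.
\end{itemize}
The last intervals have length at least $B/4$, so this event has probability at least $c$. On it, uniform selection gives each of $\vec w,\vec w'$ probability at least $1/8$.

There are seven such pairs, and they form a spanning tree of $\{0,1\}^3$. We may move selection probability up to $1/64$ in either direction along each pair, on its event, and do so for all pairs at once. Hence every law within a constant distance of $P_{\vec a,\beta}$ arises at parameter $\beta$ under some selection rule. This includes $P_{\vec a,\beta'}$ for all $\beta'$ close enough to $\beta$, uniformly in $\vec a$.
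\end{proof}

\section{Computing the Estimators}\label{sec:alg}

\paragraph{Known link.} We count an evaluation of $Q$ or $R$ as one operation. With the empirical law of Remark~\ref{rem:p}, each takes $n$ evaluations of $F$. For each of the $O(\sqrt n)$ grid points, run projected gradient descent on $\ell_\gamma$ in the coordinates $\vec s$. The feasible set is a polytope of diameter $O(\sqrt n)$. On it, $\ell_\gamma$ is $c$-strongly convex, $C$-smooth and $O(\sqrt n)$-Lipschitz. With step size $1/C$, the squared distance to the minimizer shrinks by a factor $e^{-ct/C}$ in $t$ steps~\cite[Theorem 3.10]{Bubeck}. So $O(\log n)$ steps reach additive error $1$. Each projection is a convex quadratic program in $(\theta,\beta)$ with $2n+2$ linear constraints. No equilibrium is computed or simulated.

\paragraph{Unknown link.} The pairs can be chosen greedily or by a maximum weight matching. Once $A\vec y$ is computed, each evaluation of $T$ costs $O(N)$ operations, so $\hat\beta$ costs $O(N^2)$.

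\end{document}
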